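# The Least Favourable Gaussian Regressor for Nearest Neighbour Regression

Claude

*Autonomous unpublished manuscript*

When the regressor is a Gaussian random function on $[0,1]^d$ whose increments have variance at most $|t-s|^{2\beta}$, nearest neighbour regression is guaranteed to converge at a logarithmic rate. We ask which of these regressors makes convergence slowest. The obvious candidate is fractional Brownian motion, for which every increment is as large as permitted. We prove that, for the supremum distance and for every $L^q$-distance, it is least favourable if and only if $d=1$ and $\beta\le 1/2$. In that range we obtain the best possible constant in the convergence rate, for the nearest neighbour rule and for any other estimator. This rests on a two-sided Slepian inequality for increments, which we show to characterise Gaussian free fields, and which gives the sharp constant in the classical lower bound for Gaussian small ball probabilities. In all other cases we construct a stationary regressor that is strictly worse than fractional Brownian motion.

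**Keywords:** Regression, nearest neighbour rules, functional data, small ball probabilities, Gaussian comparison inequalities, fractional Brownian motion.

**MSC2020:** Primary 62G08, 60G15, secondary 60E15, 60G22.

## 1 Introduction

Suppose that the remaining lifetime $Y$ of a machine is to be predicted from a sensor trace $X$, by averaging over the $k$ recorded traces that are most similar to it. The accuracy of the prediction depends on how close these traces are, and therefore on the law of $X$. This law is rarely known. It is more realistic to know only a bound on how much a trace fluctuates over short periods of time. An error guarantee then has to cover every law that respects the bound, and its quality is decided by the worst of them.

Koepernik [7] gives a guarantee of this kind. He considers a centred Gaussian regressor whose covariance function satisfies
$$|K(t,s)-K(t,t)|\le c\,|t-s|^{2\beta}, \tag{1}$$
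and proves that nearest neighbour estimates of a Hölder continuous regression function converge at a logarithmic rate at every point of the Cameron–Martin space. Rates of this type are well understood, see [1, 5] for upper bounds and [11, 12] for lower bounds. Because they are logarithmic, the leading constant matters a great deal: compensating for a constant factor in the error means raising the sample size to a power. We therefore ask which regressor satisfying such a bound has the largest constant.

After scaling, Eq. (1) implies that the increments of $X$ have at most the variance of those of fractional Brownian motion $B$ with Hurst index $\beta$. One might expect $B$ to be the worst case. We show that for processes on $[0,1]^d$ this is true exactly when $d+2\beta\le 2$. To our knowledge, the question has not been considered before.

The problem reduces to one about small ball probabilities. The increment bound is known to imply
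$$\mathbb P\Big(\sup_t|X_t-X_0|\le\delta\Big)\ge \exp\big(-C\delta^{-d/\beta}\big),\qquad \delta\in(0,1], \tag{2}$$
with $C$ depending only on $\beta$ and $d$. This follows from a theorem of Talagrand [18]; see [13, 17] for $d=1$ and [9] for a survey. These arguments do not identify the best constant. The standard comparison theorems do not give it either. The inequalities of Slepian and Sudakov–Fernique concern suprema without absolute values, and Anderson's inequality requires the difference of the covariances to be positive semidefinite. A recent comparison of lower tails by Mourtada [14] is for convex index sets and involves a constant factor.

The closest earlier result is due to Royen [16, Theorem 4]. He shows that if a correlation matrix with positive entries has an inverse with non-positive off-diagonal entries, then increasing the correlations increases the probability of every centred box. The positive half of our result is built on his interpolation argument. We combine it with Foster's identity for electrical networks [6] to compare increments, with no requirement that the variances agree, and we determine exactly when such a comparison holds. It applies to $B$ for $\beta\le1/2$ because the covariance of $B$ is then a Green function, a fact used by Eisenbaum [4] to study infinite divisibility. The negative half needs a different idea, which is to move variance from one band of frequencies to a higher one.

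Section 2 fixes the model and collects standard facts. The main results are stated in Section 3 and made explicit for Lipschitz kernels and related processes in Section 4. Section 5 contains the proofs.

## 2 Preliminaries and Setup

We fix $d\in\mathbb N$, $\beta\in(0,1)$ and $q\in[1,\infty]$, and put $T:=[0,1]^d$. The space $C(T)$ carries the metric $\rho(x,y):=\|x-y\|_q$, where $\|\cdot\|_q$ is the norm of $L^q(T)$. We reserve $\|\cdot\|_{L^2}$ for random variables. We write $f\ll g$ if $f/g\to0$, and $f\asymp g$ if $f/g$ is bounded above and below by positive constants. A *Gaussian process* is always centred, indexed by $T$, and has continuous paths.

### 2.1 Gaussian Regressors

Let $\mathcal G$ be the class of Gaussian processes $X$ with
$$\mathbb E\big[(X_t-X_s)^2\big]\le|t-s|^{2\beta},\qquad s,t\in T, \tag{3}$$
where $|\cdot|$ is the Euclidean norm. Fractional Brownian motion $B$ is the process with $B_0=0$ and equality in Eq. (3). If $X$ satisfies Eq. (1), then $X/\sqrt{2c}\in\mathcal G$. Conversely, a stationary member of $\mathcal G$ satisfies Eq. (1) with $c=1/2$. We denote the Cameron–Martin space of $X$ by $\mathcal H$.

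### 2.2 Nearest Neighbour Estimation

Fix $\gamma\in(0,1]$, $L>0$ and $\sigma\ge0$, and put $\eta:=\gamma\beta/d$. Given the law of $X$, we admit all responses $Y$ for which $m(x):=\mathbb E[Y\mid X=x]$ and the conditional variance satisfy
$$|m(y)-m(z)|\le L\rho(y,z)^\gamma,\qquad \mathbb V(Y\mid X=y)\le\sigma^2,\qquad y,z\in C(T).$$
Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. The estimator $\widehat m^{(n)}(x)$ is the average of the responses of the $k_n$ observations closest to $x$, with ties broken at random. In asymptotic statements we assume that
$$(\log n)^{2\eta}\ll k_n,\qquad \log k_n\ll\log n. \tag{4}$$
The worst-case error of this rule and the minimax error are
$$R_n(X,x):=\sup_Y\big\|\widehat m^{(n)}(x)-m(x)\big\|_{L^2},\qquad R_n^*(X,x):=\inf_{\widetilde m}\sup_Y\|\widetilde m-m(x)\|_{L^2}.$$
The infimum is over all measurable functions of the sample, which may depend on $x$ and on the law of $X$.

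Let $\rho_{(1)}\le\dots\le\rho_{(n)}$ be the ordered distances $\rho(X_i,x)$. Then
$$R_n(X,x)^2=\frac{\sigma^2}{k_n}+L^2\,\mathbb E\bigg[\Big(\frac1{k_n}\sum_{i=1}^{k_n}\rho_{(i)}^\gamma\Big)^2\bigg]. \tag{5}$$
Indeed, the bias–variance decomposition given $X_1,\dots,X_n$ shows that the right-hand side is an upper bound. It is attained by $m=L\rho(\cdot,x)^\gamma$ with independent noise of variance $\sigma^2$.

### 2.3 Small Ball Probabilities

For $\delta>0$ define
$$p_x(\delta):=\mathbb P(\rho(X,x)\le\delta),\qquad \varphi_X(\delta):=-\log p_0(\delta),\qquad \kappa(X):=\limsup_{\delta\downarrow0}\delta^{d/\beta}\varphi_X(\delta).$$
Note that $\kappa(\lambda X)=\lambda^{d/\beta}\kappa(X)$ for $\lambda>0$. If $d=1$, then $\kappa(B)$ is a limit and is positive [8, 10]. For Brownian motion it equals $\pi^2/8$ if $q=\infty$ and $1/8$ if $q=2$, see [9].

**Lemma 2.1.** *Let $X$ and $X'$ be jointly Gaussian processes.*

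*(i) The function $\varphi_X$ is finite, non-increasing and convex.*

*(ii) If $x\in\mathcal H$, then $\mathrm e^{-\|x\|_{\mathcal H}^2/2}p_0\le p_x\le p_0$. If $X'$ is independent of $X$, then $\varphi_{X+X'}\ge\varphi_X$.*

*(iii) If $\kappa(X')=0$, then $\kappa(X+X')=\kappa(X)$. This applies if $X'$ takes values in a finite-dimensional subspace.*

*(iv) $\sup_{X\in\mathcal G}\kappa(X)<\infty$.*

*Proof.* (i) Centred Gaussian measures are log-concave and have $0$ in their support [2, 3].

(ii) These are the standard consequences of the Cameron–Martin formula and Anderson's inequality [2, 9].

(iii) The Gaussian correlation inequality [15] states that symmetric convex sets are positively correlated under a centred Gaussian measure. Hence $\varphi_{X+X'}(\delta)\le\varphi_X((1-\varepsilon)\delta)+\varphi_{X'}(\varepsilon\delta)$ for $\varepsilon\in(0,1)$, which gives $\kappa(X+X')\le\kappa(X)$. The reverse inequality follows from $X=(X+X')-X'$. In finite dimensions, $\varphi_{X'}(\delta)=O(\log(1/\delta))$.

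(iv) This follows from Eq. (2), since $\kappa(X)=\kappa(X-X_0)$ by (iii). □

## 3 Main Results

**Theorem 3.1.** *For every $X\in\mathcal G$ and $x\in\mathcal H$,*
$$\limsup_{n\to\infty}(\log n)^\eta R_n(X,x)=\limsup_{n\to\infty}(\log n)^\eta R_n^*(X,x)=L\,\kappa(X)^\eta. \tag{6}$$
*Fractional Brownian motion maximises this constant over $\mathcal G$ if and only if $d+2\beta\le2$. More precisely, for every $q\in[1,\infty]$:*

*(i) If $d=1$ and $\beta\le1/2$, then $\kappa(X)\le\kappa(B)$ for all $X\in\mathcal G$. Equality is also attained by a stationary process.*

*(ii) If $d\ge2$ or $\beta>1/2$, then there is a stationary $X\in\mathcal G$ with $\kappa(X)>\kappa(B)$.*

Eq. (6) follows from standard arguments, and the substance of the theorem lies in (i) and (ii). Since both parts provide stationary examples, the dichotomy is the same under Eq. (1) with $c=1/2$. Part (i) comes from an inequality that holds at every radius.

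**Theorem 3.2.** *Let $d=1$ and $\beta\le1/2$, and let $X\in\mathcal G$ satisfy $X_0=0$.*

*(i) For every continuous $a\colon[0,1]\to(0,\infty)$,*
$$\mathbb P\big(|X_t|\le a(t)\text{ for all }t\big)\ge\mathbb P\big(|B_t|\le a(t)\text{ for all }t\big).$$
*In particular, $\varphi_X\le\varphi_B$ if $q=\infty$.*

*(ii) If $q<\infty$, then $\varphi_X(\delta)\le\varphi_B(\delta)+C\log(2/\delta)$ for $\delta\in(0,1]$, where $C$ depends only on $\beta$.*

By Theorem 3.1(ii) and Lemma 2.1(iii), both statements are false for all other $d$ and $\beta$. The next result identifies the structure behind them. We call a nondegenerate centred Gaussian vector $(Z_1,\dots,Z_r)$ a *free field* if its density is proportional to
$$\exp\Big(-\frac12\sum_{0\le i<j\le r}c_{ij}(z_i-z_j)^2\Big),\qquad z_0:=0, \tag{7}$$
with all $c_{ij}\ge0$.

**Theorem 3.3.** *Let $(Z_1,\dots,Z_r)$ be a nondegenerate centred Gaussian vector, and put $Z_0:=0$. The following are equivalent.*

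*(i) $Z$ is a free field.*

*(ii) Every centred Gaussian vector $(Z'_0,\dots,Z'_r)$ with $Z_0'=0$ and $\mathbb E[(Z'_i-Z'_j)^2]\le\mathbb E[(Z_i-Z_j)^2]$ for all $0\le i<j\le r$ satisfies*
$$\mathbb P\big(|Z'_i|\le a_i,\ 1\le i\le r\big)\ge\mathbb P\big(|Z_i|\le a_i,\ 1\le i\le r\big),\qquad a_1,\dots,a_r>0.$$

## 4 Examples

In this section $d=1$. We begin with $\beta=1/2$, which covers all Lipschitz kernels and in which the constants are explicit.

**Theorem 4.1.** *Let $X$ be a Gaussian process with $|K(t,s)-K(t,t)|\le c|t-s|$ for all $s,t$, let $x\in\mathcal H$, and assume Eq. (4) with $\eta=\gamma/2$. For the supremum distance,*
$$R_n(X,x)\le(1+o(1))\,L\Big(\frac{\pi^2c}{4\log n}\Big)^{\gamma/2}.$$
*For the $L^2$-distance the same holds without the factor $\pi^2$. For the exponential kernel $K(t,s)=\mathrm e^{-c|t-s|}$, no estimator achieves a smaller constant in either case.*

Thus the exponential kernel, one of the two examples in [7], is a worst case among all kernels with the same Lipschitz constant. At the origin, the comparison with $B$ needs no asymptotics.

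**Theorem 4.2.** *Let $\beta\le1/2$ and $q=\infty$, and let $X\in\mathcal G$ satisfy $X_0=0$. Then $R_n(X,0)\le R_n(B,0)$ for every $n$ and every $k_n\in\{1,\dots,n\}$.*

The comparison also applies when the roughness of $X$ is spread unevenly over time.

**Theorem 4.3.** *Let $X$ be a Gaussian process, and suppose that $V:=\sup\sum_i\mathbb E[(X_{t_i}-X_{t_{i-1}})^2]$ is finite, where the supremum is over all partitions of $[0,1]$. Then*
$$\mathbb P\Big(\sup_t|X_t-X_0|\le\delta\Big)\ge\exp\Big(-\frac{\pi^2V}{8\delta^2}\Big),\qquad\delta>0.$$

Brownian motion shows that the constant $\pi^2/8$ is optimal.

*Remark 4.4.* (i) In the setting of Theorem 3.1(ii) we do not determine $\sup_{\mathcal G}\kappa$. The regressor we construct is shown to exceed the constant of $B$ along a sequence of sample sizes, which is what matters for an asymptotic upper bound.

(ii) As in [7], the query point lies in $\mathcal H$. We make no claim about the error averaged over a random query point.

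## 5 Proofs

We first prove Eq. (6).

**Lemma 5.1.** *Eq. (6) holds for every Gaussian process $X$ with $\kappa(X)<\infty$ and every $x\in\mathcal H$.*

*Proof.* Since $R_n^*\le R_n$, it suffices to bound $R_n$ from above and $R_n^*$ from below.

Let $\kappa'>\kappa(X)$ and $\delta_n:=(\kappa'/\log n)^{\beta/d}$. By Lemma 2.1(ii) and Eq. (4), there is $\varepsilon>0$ with $np_x(\delta_n)\ge n^\varepsilon\ge2k_n$ for large $n$. A Chernoff bound gives $\mathbb P(\rho_{(k_n)}>\delta_n)\le\exp(-n^\varepsilon/8)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\rho_{(k_n)}^{2\gamma}\big]\le\delta_n^{2\gamma}+\big(n\,\mathbb E[\rho(X,x)^{4\gamma}]\big)^{1/2}\mathrm e^{-n^\varepsilon/16}.$$
Eqs. (4) and (5) now give $\limsup(\log n)^\eta R_n\le L(\kappa')^\eta$.

For the lower bound we may assume $\kappa(X)>0$. Let $0<\kappa'<\kappa(X)$ and $n(\delta):=\lceil\exp(\kappa'\delta^{-d/\beta})\rceil$. By Lemma 2.1(ii), $n(\delta)p_x(\delta)\to0$ along some sequence $\delta\downarrow0$. Consider the noiseless responses given by
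$$m_\pm:=\pm L\big(\delta^\gamma-\rho(\cdot,x)^\gamma\big)_+.$$
Both are admissible, and they produce the same data if no $X_i$ is within distance $\delta$ of $x$. On this event the two squared errors of any estimator sum to at least $2L^2\delta^{2\gamma}$. Hence
$$R^*_{n(\delta)}(X,x)^2\ge L^2\delta^{2\gamma}\big(1-n(\delta)p_x(\delta)\big).$$
Since $(\log n(\delta))^\eta\delta^\gamma\ge(\kappa')^\eta$, the claim follows. □

We turn to the comparison inequalities. The next lemma isolates what the proof of [16, Theorem 4] uses. The argument is Royen's, and we include it because we need it for unequal variances. For a matrix $C$, we write $C_J$ for the principal submatrix with index set $J$.

**Lemma 5.2.** *Let $Z$ and $Z'$ be centred Gaussian vectors in $\mathbb R^r$ with covariance matrices $C$ and $C'$, where $C$ is invertible. Suppose that*
$$\operatorname{tr}\big((C_J)^{-1}C'_J\big)\le|J|,\qquad\emptyset\ne J\subset\{1,\dots,r\}. \tag{8}$$
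*If each $f_i\colon[0,\infty)\to[0,1]$ is either continuous and non-increasing or of the form $\mathbb 1_{[0,a]}$, then*
$$\mathbb E\Big[\prod_if_i(|Z'_i|)\Big]\ge\mathbb E\Big[\prod_if_i(|Z_i|)\Big]. \tag{9}$$

*Proof.* Put $C(u):=(1-u)C+uC'$ and $D_J(u):=\det C(u)_J$. The function $\log D_J$ is concave on $[0,1)$, and its derivative at $0$ is non-positive by Eq. (8). Hence $D_J'\le0$ on $[0,1]$.

Let $S^u$ be the vector of halved squares of the coordinates of a centred Gaussian vector with covariance $C(u)$. Let $\widetilde S^u$ be the sum of three independent copies of $S^u$. For $\lambda\in[0,\infty)^r$,
$$\mathbb E\big[\mathrm e^{-\lambda\cdot S^u}\big]=\det\big(I+\operatorname{diag}(\lambda)C(u)\big)^{-1/2}=\Big(1+\sum_{J\ne\emptyset}D_J(u)\prod_{i\in J}\lambda_i\Big)^{-1/2}.$$
Write $\partial_J:=\prod_{i\in J}\partial_i$. Differentiating in $u$ shows that
$$\frac{\mathrm d}{\mathrm du}\mathbb E[F(S^u)]=-\frac12\sum_{J\ne\emptyset}D_J'(u)\,\mathbb E\big[(-1)^{|J|}\partial_JF(\widetilde S^u)\big]$$
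for $F(s)=\mathrm e^{-\lambda\cdot s}$. By linearity, this extends to $F(s)=\prod_iP_i(\mathrm e^{-s_i})$ with polynomials $P_i$. If the $P_i$ are non-negative and non-decreasing on $[0,1]$, the right-hand side is non-negative, so $\mathbb E[F(S^1)]\ge\mathbb E[F(S^0)]$.

If $f_i$ is continuous, then $y\mapsto f_i(\sqrt{-2\log y})$ extends to a continuous non-decreasing function on $[0,1]$. Its Bernstein polynomials are non-negative, non-decreasing, and converge uniformly. This proves Eq. (9) for continuous $f_i$, and indicators follow by monotone approximation. □

*Proof of Theorem 3.3.* Suppose that $Z$ is a free field, and extend $c_{ij}$ symmetrically. Integrating out $z_l$ in Eq. (7) gives a density of the same form with coefficients
$$c_{ij}+\frac{c_{il}c_{jl}}{\sum_{h\ne l}c_{hl}}\ge0.$$
So every subvector $(Z_i)_{i\in J}$ is a free field, say with coefficients $c^J_{ij}$. Summing over $i<j$ in $J\cup\{0\}$, we find for $Z'$ as in (ii) that
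$$\operatorname{tr}\big((C_J)^{-1}C_J'\big)=\sum c_{ij}^J\,\mathbb E[(Z_i'-Z_j')^2]\le\sum c^J_{ij}\,\mathbb E[(Z_i-Z_j)^2]=\operatorname{tr}\big((C_J)^{-1}C_J\big)=|J|.$$
The evaluation of the second sum is Foster's identity. Thus Eq. (9) holds, and (ii) follows.

Conversely, the density of $Z$ can always be written as in Eq. (7) with real coefficients. Suppose that $c_{ij}<0$ for some pair $i<j$. The numbers $v_{hl}:=\mathbb E[(Z_h-Z_l)^2]$ are linear coordinates on the space of symmetric matrices, through $C_{hl}=(v_{0h}+v_{0l}-v_{hl})/2$. Lower $v_{ij}$ by $u$ and keep the others fixed. For small $u>0$ this gives a positive definite matrix $C(u)$, and
$$\frac{\mathrm d}{\mathrm du}\log\det C(u)\Big|_{u=0}=-c_{ij}>0.$$
A Gaussian vector with covariance $C(u)$ therefore satisfies the increment condition in (ii), but has a smaller density at the origin than $Z$. This contradicts (ii) for small $a_1,\dots,a_r$. □

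The next lemma is known, since the covariance of $B$ is a multiple of the Green function of a symmetric $(1+2\beta)$-stable process killed at $0$, see [4]. We give a direct proof.

**Lemma 5.3.** *If $d=1$, $\beta\le1/2$ and $0=t_0<t_1<\dots<t_r\le 1$, then $(B_{t_1},\dots,B_{t_r})$ is a free field.*

*Proof.* For $\beta=1/2$ this follows from independence of increments, so let $\beta<1/2$.

**Claim.** *If $g(t)=\sum_{i=0}^rb_i|t-t_i|^{2\beta}$ with $\sum_ib_i=0$, then $g\ge\min_ig(t_i)$ on $\mathbb R$.*

*Proof of Claim.* By continuity in $(b_i)$, we may assume that $b:=\sum_ib_it_i\ne0$. Then $g(t)\sim-2\beta b\operatorname{sgn}(t)|t|^{2\beta-1}$ as $|t|\to\infty$. So $g$ tends to zero and takes negative values. In particular, it is non-constant and attains its infimum at some $t^*$. Suppose that $t^*$ is none of the $t_i$. Then $g$ is smooth near $t^*$, and
$$\mathrm{p.v.}\int_{\mathbb R}\frac{g(s)-g(t^*)}{|s-t^*|^{2+2\beta}}\,\mathrm ds>0.$$
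Substituting $s-t_i=v(t^*-t_i)$ shows that each summand of $g$ contributes a multiple of
$$I:=\mathrm{p.v.}\int_{\mathbb R}\frac{|v|^{2\beta}-1}{|v-1|^{2+2\beta}}\,\mathrm dv.$$
The substitution $v\mapsto1/v$ changes the sign of this integral. It alters the excised interval $(1-\varepsilon,1+\varepsilon)$ by a set of length $O(\varepsilon^2)$ on which the integrand is $O(\varepsilon^{-1-2\beta})$, and this is negligible because $\beta<1/2$. Hence $I=-I=0$, a contradiction. ◇

It is standard that the covariance matrix of $(B_{t_1},\dots,B_{t_r})$ is invertible. Let $Q$ be its inverse. The coefficients in Eq. (7) are $c_{ij}=-Q_{ij}$ for $1\le i<j$, and $c_{0j}=\sum_{i\ge1}Q_{ij}$. Fix $j\ge1$, and put $b_i:=-Q_{ij}$ for $i\ge1$ and $b_0:=\sum_{i\ge1}Q_{ij}$. We have to show that $b_i\ge0$ for all $i\ne j$. For $t\in\mathbb R$, let
$$h(t):=\frac12\sum_{i=1}^rQ_{ij}\big(|t|^{2\beta}+t_i^{2\beta}-|t-t_i|^{2\beta}\big)=\text{const}+\frac12\sum_{i=0}^rb_i|t-t_i|^{2\beta}.$$
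Then $h(t_j)=1$ and $h(t_i)=0$ for $i\ne j$, so $h\ge0$ by the claim. Near $t_i$, $i\ne j$, we have $h(t)=\frac12b_i|t-t_i|^{2\beta}+O(|t-t_i|)$. Since $2\beta<1$, this forces $b_i\ge0$. □

*Proof of Theorem 3.2.* By Lemma 5.3 and the proof of Theorem 3.3, Eq. (9) holds for $Z_i=B_{t_i}$ and $Z_i'=X_{t_i}$. Taking indicators on dyadic grids and using path continuity gives (i).

For (ii), apply Eq. (9) with $t_i=i/r$ and $f_i(y)=\exp(-\theta y^q/r)$, and let $r\to\infty$. This gives, for all $\theta,\delta>0$,
$$\mathbb E\big[\mathrm e^{-\theta\|X\|_q^q}\big]\ge\mathbb E\big[\mathrm e^{-\theta\|B\|_q^q}\big]\ge\exp\big(-\theta\delta^q-\varphi_B(\delta)\big). \tag{10}$$
By Lemma 2.1(i), $g(u):=\varphi_X(u^{1/q})$ is convex and non-increasing, and it tends to $0$ at infinity. Let $-\theta$ be a subgradient of $g$ at $\delta^q$. If $\theta=0$, then $\varphi_X(\delta)=0$ and there is nothing to prove. Otherwise put $G:=\varphi_X(\delta)+\theta\delta^q$, so that $g(u)\ge G-\theta u$ for all $u>0$. Then
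$$\mathbb E\big[\mathrm e^{-\theta\|X\|_q^q}\big]=\int_0^\infty\theta\mathrm e^{-\theta u-g(u)}\,\mathrm du\le\int_0^\infty\theta\min\big(\mathrm e^{-G},\mathrm e^{-\theta u}\big)\,\mathrm du=(1+G)\mathrm e^{-G}.$$
Together with Eq. (10), this yields $\varphi_X(\delta)\le\varphi_B(\delta)+\log(1+G)$. Finally,
$$G/2\le g(\delta^q/2)\le\varphi_X(\delta/2)\le C(2/\delta)^{1/\beta}$$
by Eq. (2), because $\|X\|_q\le\|X\|_\infty$. □

We next replace $B$ by a stationary Fourier series whose coefficients can be modified. From now on, $c,C,c_0,c_1,\dots$ are positive constants depending only on $\beta$ and $d$. For $j\in\mathbb Z^d$, put $\psi_j(t):=2-2\cos(\pi j\cdot t/2)$.

Given $M_0\in\mathbb N$, numbers $a_j\asymp|j|_\infty^{-d-2\beta}$ for $|j|_\infty>M_0$, and weights $w_j\in[1/2,2]$, let
$$U^w_t:=\sum_{|j|_\infty>M_0}\sqrt{w_ja_j}\,\Big(\xi_j\cos\frac{\pi j\cdot t}2+\xi_j'\sin\frac{\pi j\cdot t}2\Big),\qquad t\in T, \tag{11}$$
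where the $\xi_j,\xi_j'$ are independent standard normal variables. This process is stationary, and
$$\mathbb E\big[(U_t^w-U_s^w)^2\big]=\sum_{|j|_\infty>M_0}w_ja_j\psi_j(t-s)\le C|t-s|^{2\beta}.$$
So it has a continuous version, to which the series converges uniformly almost surely by the Itô–Nisio theorem. We write $U$ for the process with $w\equiv1$.

**Lemma 5.4.** *One can choose $M_0\ge2$ and $(a_j)$ such that $U\in\mathcal G$ and $\kappa(U)=\kappa(B)$.*

*Proof.* Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]^d$ and has compact support in $(-2,2)^d$. Let $a_j$, $j\in\mathbb Z^d$, be the Fourier coefficients of $-\frac12|t|^{2\beta}\chi(t)$ on $[-2,2]^d$.

Away from the origin, the Fourier transform of $-|t|^{2\beta}$ is a positive multiple of $|\omega|^{-d-2\beta}$. That of $(1-\chi(t))|t|^{2\beta}$ decays faster than any power, because all derivatives of high order of this function are integrable. Hence $a_j\asymp|j|_\infty^{-d-2\beta}$ for all but finitely many $j$, and
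$$|t|^{2\beta}=\sum_{j\in\mathbb Z^d}a_j\psi_j(t)\qquad\text{uniformly on }[-1,1]^d. \tag{12}$$

Let $s_M$ be the partial sum over $|j|_\infty\le M$. For large $M$ it is non-decreasing in $M$. Its Hessian at $0$ is positive definite for large $M$, since $\sum_j|j|_\infty^{-d-2\beta}(j\cdot e)^2$ diverges uniformly over unit vectors $e$. So there is a neighbourhood of $0$ on which $s_M\ge0$ for all large $M$. On the rest of $[-1,1]^d$ the same is true by Eq. (12). Choose $M_0\ge2$ beyond the finitely many exceptional indices and so large that $s_{M_0}\ge0$ on $[-1,1]^d$. Then $U\in\mathcal G$.

Define $V^+$ and $V^-$ as in Eq. (11), but summing over $|j|_\infty\le M_0$, and with the positive and the negative part of $a_j$, respectively, in place of $w_ja_j$. Take them independent of $U$ and $B$. By Eq. (12), the processes $U+V^+$ and $B+V^-$ have the same law once their values at $0$ are subtracted. Lemma 2.1(iii) gives $\kappa(U)=\kappa(B)$. □

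We fix this choice. For an integer $M\ge M_0$, let $I(M):=\{j\in\mathbb Z^d:M<|j|_\infty\le2M\}$. The following two lemmas quantify the effect of such a band of frequencies on the increments and on the small ball probability.

**Lemma 5.5.** *Uniformly in $M\ge M_0$ and non-zero $t\in[-1,1]^d$,*
$$\sum_{j\in I(M)}a_j\psi_j(t)\asymp M^{-2\beta}\min(1,M^2|t|^2).$$

*Proof.* The upper bound follows from $\psi_j(t)\le C\min(1,|j|^2|t|^2)$. For the lower bound we may assume that the first coordinate $t_1$ of $t$ has the largest modulus. Put $\theta:=\pi|t_1|/2$ and $D:=|\sum_{h=1}^M\mathrm e^{\mathrm ih\theta}|$. For fixed $j_2,\dots,j_d$, the sum of $\psi_j(t)$ over $M<j_1\le2M$ is at least $2(M-D)$. If $M\theta\le\pi$, then
$$M^2-D^2=\sum_{h,l=1}^M\big(1-\cos((h-l)\theta)\big)\ge cM^4\theta^2.$$
Otherwise $D\le1/\sin(\pi/(2M))\le M/\sqrt2$. In both cases $M-D\ge cM\min(1,M^2|t|^2)$. It remains to sum over $|j_2|,\dots,|j_d|\le2M$ and to use $a_j\ge cM^{-d-2\beta}$. □

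**Lemma 5.6.** *There are $c_1,c_2>0$ with the following property. Let $N\ge M_0$, and let $w$ take a common value $v\in[1,2]$ on $I(N)$, the other weights being held fixed. If $U^w\in\mathcal G$ and $\delta\le c_1N^{-\beta}$, then*
$$\frac{\partial}{\partial v}\varphi_{U^w}(\delta)\ge c_2N^d.$$

*Proof.* Write $X:=U^w$ and $A:=\{\|X\|_q\le\delta\}$. On the closed linear span of the $\xi_j$ and $\xi_j'$, define the symmetric bilinear form
$$\mathcal D(\zeta,\zeta'):=\mathbb E[\zeta\zeta']-\mathbb E[\zeta\zeta'\mid A].$$
By log-concavity of Gaussian measures, $s\mapsto\mathbb P(A\mid\zeta=s)$ is even and log-concave, and hence non-increasing in $|s|$. Therefore
$$0\le\mathcal D(\zeta,\zeta)\le\mathbb E[\zeta^2]. \tag{13}$$
It also follows that the law of $\zeta$ given $A$ is log-concave. The first two absolute moments of a log-concave law are comparable up to an absolute constant [3], so
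$$\mathbb E[\zeta^2\mid A]^{1/2}\le C\,\mathbb E[|\zeta|\mid A]. \tag{14}$$
Differentiating the joint density of the finitely many variables $\sqrt v\,\xi_j$ and $\sqrt v\,\xi_j'$, $j\in I(N)$, gives
$$\frac{\partial}{\partial v}\varphi_X(\delta)=\frac1{2v}\sum_{j\in I(N)}\big(\mathcal D(\xi_j,\xi_j)+\mathcal D(\xi_j',\xi_j')\big). \tag{15}$$

Let $\Lambda:=\mathbb Z^d\cap(N/2,N]^d$. Then $(N/2)^d\le|\Lambda|\le N^d$, and $2l\in I(N)$ for $l\in\Lambda$. Put
$$e_l(t):=\prod_{i=1}^d\cos(\pi l_it_i),\qquad\zeta_l:=\int_TX_te_l(t)\,\mathrm dt.$$
We bound Eq. (15) from below by testing $\xi_{2l}$ against $\zeta_l$, which requires three estimates.

First, $\int_T\cos(\pi l\cdot t)e_l(t)\,\mathrm dt=2^{-d}$, so
$$\sum_{l\in\Lambda}\mathbb E[\xi_{2l}\zeta_l]=2^{-d}\sum_{l\in\Lambda}\sqrt{va_{2l}}\ge cN^{d/2-\beta}. \tag{16}$$

Second, $W_t:=\sum_{l\in\Lambda}\xi_{2l}e_l(t)$ satisfies $\mathbb E[W_t^2\mid A]\le\mathbb E[W_t^2]\le N^d$ by Eq. (13). The Cauchy–Schwarz inequality and Eq. (14) give
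$$\sum_{l\in\Lambda}\mathbb E[\xi_{2l}\zeta_l\mid A]=\int_T\mathbb E[X_tW_t\mid A]\,\mathrm dt\le CN^{d/2}\,\mathbb E[\|X\|_1\mid A]\le CN^{d/2}\delta. \tag{17}$$

Third, extend $X$ to $\mathbb R^d$ so that it is even and $2$-periodic in each coordinate. The extension still satisfies Eq. (3), because the folding map $\mathbb R^d\to T$ is $1$-Lipschitz. Its Fourier coefficient at frequency $\pi l$ is $\zeta_l$. A shift by $1/N$ in the first coordinate multiplies this coefficient by $\mathrm e^{\mathrm i\pi l_1/N}$, and $|\mathrm e^{\mathrm i\pi l_1/N}-1|^2\ge2$ for $l\in\Lambda$. Parseval's identity, applied to the difference of the shifted and the original process, yields
$$2\sum_{l\in\Lambda}\mathbb E[\zeta_l^2]\le N^{-2\beta}. \tag{18}$$

If $c_1$ is small enough, Eqs. (16) and (17) give $\sum_l\mathcal D(\xi_{2l},\zeta_l)\ge cN^{d/2-\beta}$. By the Cauchy–Schwarz inequality for $\mathcal D$ and Eqs. (13) and (18),
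$$c^2N^{d-2\beta}\le\sum_{l\in\Lambda}\mathcal D(\xi_{2l},\xi_{2l})\sum_{l\in\Lambda}\mathcal D(\zeta_l,\zeta_l)\le N^{-2\beta}\sum_{l\in\Lambda}\mathcal D(\xi_{2l},\xi_{2l}).$$
All remaining terms in Eq. (15) are non-negative, so the lemma follows. □

We now give up variance on one band and spend it on a higher one. This is the step in which the threshold $d+2\beta=2$ appears.

**Proposition 5.7.** *Suppose that $d+2\beta>2$. There are an integer $R\ge2$ and $c_0>0$ with the following property. Let $M\ge M_0$, and suppose that $U^w\in\mathcal G$ and that $w_j=1$ for $|j|_\infty>M$. Then there are weights $w'$, equal to $w$ outside $I(M)\cup I(RM)$, such that $U^{w'}\in\mathcal G$ and*
$$\varphi_{U^{w'}}(\delta)\ge\varphi_{U^w}(\delta)+M^d,\qquad 0<\delta\le c_0M^{-\beta}.$$

*Proof.* Let $R\ge2$ be an integer and $N:=RM$, so that $I(M)$ and $I(N)$ are disjoint. Since
$$N^{-2\beta}\min(1,N^2|t|^2)\le R^{2-2\beta}M^{-2\beta}\min(1,M^2|t|^2),$$
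Lemma 5.5 provides $c_3\in(0,1]$ such that $\tau:=c_3R^{2\beta-2}$ satisfies
$$\tau\sum_{j\in I(N)}a_j\psi_j\le\frac12\sum_{j\in I(M)}a_j\psi_j\qquad\text{on }[-1,1]^d. \tag{19}$$

First lower the weights on $I(M)$ from $1$ to $1/2$. This halves the variances of $2|I(M)|$ independent Gaussian coefficients, which multiplies their joint density by at most $2^{|I(M)|}$. So $\varphi(\delta)$ decreases by at most $|I(M)|\log2\le(5M)^d$.

Then raise the weights on $I(N)$ continuously from $1$ to $1+\tau$, and call the result $w'$. By Eq. (19), the process remains in $\mathcal G$ throughout. If $\delta\le c_1N^{-\beta}$, Lemma 5.6 shows that $\varphi(\delta)$ increases by at least $c_2\tau N^d$. Altogether,
$$\varphi_{U^{w'}}(\delta)-\varphi_{U^w}(\delta)\ge\big(c_2c_3R^{d+2\beta-2}-5^d\big)M^d.$$
The constants $c_2$ and $c_3$ do not depend on $R$. Choose $R$ so large that the bracket is at least $1$, and put $c_0:=c_1R^{-\beta}$. □

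*Proof of Theorem 3.1.* Eq. (6) follows from Lemmas 2.1(iv) and 5.1.

(i) By Lemma 2.1(iii) and Theorem 3.2, $\kappa(X)=\kappa(X-X_0)\le\kappa(B)$. The stationary process $U$ attains equality by Lemma 5.4.

(ii) Here $d+2\beta>2$, and we apply Proposition 5.7 at a sparse sequence of scales. Start from $w^0\equiv1$ and $K_0:=M_0$. Suppose that $U^{w^{i-1}}\in\mathcal G$ and that $w_j^{i-1}=1$ for $|j|_\infty>K_{i-1}$. This process differs from $U$ by a finite-dimensional one, so $\kappa(U^{w^{i-1}})=\kappa(B)$. Hence we can choose $\delta_i\in(0,1/i)$ such that
$$\delta_i^{d/\beta}\varphi_{U^{w^{i-1}}}(\delta_i)\ge\kappa(B)-\frac1i,\qquad M_i:=\big\lfloor(c_0/\delta_i)^{1/\beta}\big\rfloor\ge K_{i-1}.$$
Proposition 5.7 with $M=M_i$ gives weights $w^i$ with $U^{w^i}\in\mathcal G$ and
$$\varphi_{U^{w^i}}(\delta_i)\ge\varphi_{U^{w^{i-1}}}(\delta_i)+M_i^d.$$
The partial sums of the series for $U^{w^i}$ converge uniformly almost surely, and the ball of radius $\delta_i$ is closed. By the portmanteau theorem, there is an integer $K_i\ge2RM_i$ such that the partial sum $S_i$ over $|j|_\infty\le K_i$ satisfies $\varphi_{S_i}(\delta_i)\ge\varphi_{U^{w^i}}(\delta_i)-1$. This completes the induction step.

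The weights with $|j|_\infty\le K_i$ do not change after step $i$, so $w^i$ converges pointwise to some $w$. The stationary process $X:=U^w$ lies in $\mathcal G$ by dominated convergence. It is the sum of $S_i$ and an independent Gaussian process, so Lemma 2.1(ii) gives
$$\delta_i^{d/\beta}\varphi_X(\delta_i)\ge\kappa(B)-\frac1i+\delta_i^{d/\beta}\big(M_i^d-1\big).$$
Letting $i\to\infty$, we obtain $\kappa(X)\ge\kappa(B)+c_0^{d/\beta}$. □

It remains to prove the results of Section 4.

*Proof of Theorem 4.1.* Here $c$ is the constant in the statement. Since $X/\sqrt{2c}\in\mathcal G$ with $\beta=1/2$, Theorem 3.1(i) gives $\kappa(X)\le2c\,\kappa(B)$. This equals $\pi^2c/4$ for $q=\infty$ and $c/4$ for $q=2$, so the upper bounds follow from Lemma 5.1.

The exponential kernel satisfies the hypothesis and is the covariance of the stationary Ornstein–Uhlenbeck process
$$X_t=X_0+\sqrt{2c}\,B_t-c\int_0^tX_s\,\mathrm ds.$$
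The integral has increments of variance at most $|t-s|^2\le|t-s|^{3/2}$. By Eq. (2) with exponent $3/4$, its small ball function is $O(\delta^{-4/3})=o(\delta^{-2})$. Lemma 2.1(iii) therefore gives $\kappa(X)=2c\,\kappa(B)$, and optimality follows from Lemma 5.1. □

*Proof of Theorem 4.2.* By Theorem 3.2(i), $\|X\|_\infty$ is stochastically dominated by $\|B\|_\infty$. We can thus couple the two samples of distances to the origin so that every order statistic for $X$ is at most the corresponding one for $B$. The claim follows from Eq. (5). □

*Proof of Theorem 4.3.* Let $V(t)$ be defined like $V$, with $[0,t]$ in place of $[0,1]$. Then $\mathbb E[(X_t-X_s)^2]\le V(t)-V(s)$ for $s\le t$. Let $W$ be a Brownian motion on $[0,\infty)$, let $\varepsilon>0$, and let $0<t_1<\dots<t_r\le1$. The vector with coordinates $Z_i:=W_{V(t_i)+\varepsilon t_i}$ is a free field, so Theorem 3.3 gives
$$\mathbb P\Big(\max_i|X_{t_i}-X_0|\le\delta\Big)\ge\mathbb P\Big(\sup_{s\le V+\varepsilon}|W_s|\le\delta\Big)\ge\exp\Big(-\frac{\pi^2(V+\varepsilon)}{8\delta^2}\Big).$$
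The second inequality follows by stopping the martingale $\cos(\pi W_s/(2\delta))\exp(\pi^2s/(8\delta^2))$ at the earlier of time $V+\varepsilon$ and the exit time from $(-\delta,\delta)$. Now let $\varepsilon\downarrow0$ and refine the grid. □
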